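\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Short Proof of the Rates of Local $k$-Nearest Neighbours Regression under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under covariate shift, a regression function is learned from one design and evaluated on another. Zamolodtchikov and Hang obtained high-probability rates in this setting for a nearest neighbour regressor whose number of neighbours follows an estimate of the design density. We give a short, elementary proof of their theorem that treats the one- and two-sample cases together. The proof works at a single test point. It replaces the two-sided analysis of the density estimator by a comparison of two nearest neighbour radii, and it needs no uniform concentration and no partition of the space. The estimator and the rates are unchanged. The maximal mass assumption is never used, so the theorem extends to Gaussian designs and to some densities with zeros.
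\end{abstract}

\section{Introduction}\label{sec.intro}

In transfer learning, data from a \emph{source} distribution $P$ are used to predict under a \emph{target} distribution $Q$, from which few or no observations are available. We consider \emph{covariate shift} \cite{Shi}, where only the law of the covariates differs between the two. The difficulty of the problem then depends on how much mass the target puts in places that the source rarely visits.

The transfer exponent of \cite{KM} and the similarity measure of \cite{PMW} quantify this for bounded designs. For unbounded designs, Zamolodtchikov and Hang \cite{ZH} introduce the \emph{density ratio exponent} and study a \emph{local} $k$-nearest neighbour ($k$-NN) regressor, which uses more neighbours where the estimated density is larger. Their main theorem \cite[Theorem 11]{ZH} bounds its target risk with high probability, with and without a target sample. In the absence of covariate shift, local choices of $k$ had been studied in \cite{Kpo,GKM,CBS,ZL}. The closest of these is \cite{ZL}, which bounds the expected risk of a rule based on the number of observations in a ball of fixed radius.

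The proof in \cite{ZH} controls the error uniformly over $\RR^d$. It uses covering numbers of a Vapnik--Chervonenkis class for the neighbour radii, and the Milnor--Thom bound on the number of neighbour orderings for the noise. It then compares the estimated and true densities from both sides, under a minimal and a maximal mass assumption, and integrates separately over four regions. More recently, \cite{Z26} obtains sharper two-sample rates and minimax lower bounds. That analysis also assumes both mass conditions and controls the radii and the noise uniformly; see Theorem 3.2 there and the discussion following it.

This note makes three contributions.

\textit{$(i)$} We prove the main theorem of \cite{ZH} from three short lemmas. The probabilistic tools are Fubini's theorem and the inequalities of Markov, Jensen and Cauchy--Schwarz. The same lemmas give the companion theorem on the standard $k$-NN regressor in a few lines.

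\textit{$(ii)$} We observe that the minimal mass assumption alone limits the growth of the neighbour radii. This removes the upper bound on the density estimator and the four regions from the argument.

\textit{$(iii)$} As a consequence, the maximal mass assumption can be dropped. Weakening it was left as an open problem in \cite{ZH}.

Apart from the observation in $(ii)$, which we have not seen used for this purpose, the ingredients are classical. The reduction of neighbour radii to uniform order statistics can be found in \cite{BD}. Passing from pointwise to integrated bounds by Fubini's theorem and Markov's inequality is a device of Chaudhuri and Dasgupta \cite{CD}; see also \cite{CS}. The form $(np+mq)^{-2\beta/(2\beta+d)}$ of the pointwise error already appears in \cite{ZH,Z26}.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec.prelims} fixes the setting and Section~\ref{sec.results} states the theorems. Section~\ref{sec.outline} explains the argument and Section~\ref{sec.conclusion} concludes. The appendix contains the complete proofs, which use no result from the papers cited above.

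\section{Preliminaries}\label{sec.prelims}

\noindent\textbf{Notations.} We write $B(x,r)$ for the closed Euclidean ball and $v_d$ for the volume of $B(0,1)$, and we set $1/0=\infty$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $C$ may depend on $d$, on the constants and integrals in the assumptions below, and on the parameters $\kappa_P,\kappa_Q,c_0,\tau$ of the theorems. It never depends on the sample sizes, the test point or the data.

\medskip
\noindent\textbf{Nonparametric regression model under covariate shift.} We observe two independent i.i.d.\ samples $(X_i,Y_i)_{i\le n}$ and $(X_i',Y_i')_{i\le m}$ in $\RR^d\times\RR$, with $X_i\sim P$ and $X_i'\sim Q$. Both follow the model $Y=f(X)+\varepsilon$, with the same $f$ and the same noise law. The noise is centred, independent of $X$, and satisfies $\E e^{\lambda_0|\varepsilon|}\le\sigma_0$ for some $\lambda_0,\sigma_0>0$. For some $\beta\in(0,1]$ and $F,L>0$,
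\[
\|f\|_\infty\le F,\qquad |f(x)-f(y)|\le L\|x-y\|^\beta\quad\text{for all }x,y\in\RR^d.
\]
We take $n\ge3$, and either $m\ge 3$ (two samples) or $m=0$ (one sample). Throughout,
\[
N:=n+m,\qquad \Lambda:=\log N\ge 1,\qquad r_0:=\frac{2\beta}{2\beta+d},\qquad \mE_Q(\wh f,f):=\int(\wh f-f)^2\,dQ .
\]

\noindent\textbf{Density ratio exponent.} The laws $P$ and $Q$ have densities $p$ and $q$, both bounded by $\bar p$. As in \cite{ZH}, we assume a density ratio exponent $\gamma>0$ and a pseudo-moment of order $\rho>0$:
\begin{equation}\label{eq.tails}
\int p^{-\gamma}\,dQ<\infty,\qquad \int q^{-\rho/(\rho+d)}\,dQ=\int q(x)^{d/(\rho+d)}\,dx<\infty .
\end{equation}
Both laws also have the minimal mass property (see \cite{GKM}), which for $P$ reads
\begin{equation}\label{eq.mmp}
P\{B(x,r)\}\ge a_-\,p(x)\,r^d\qquad\text{for all }x\in\RR^d\text{ and }0<r\le r_-.\tag{mMP}
\end{equation}
These assumptions are in force from now on. The maximal mass property of \cite{ZH} asks in addition that $P\{B(x,r)\}\le a_+p(x)r^d$ whenever $p(x)>0$ and $r\le r_+$. We do not assume it.

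\medskip
\noindent\textbf{Local nearest neighbours.} Order the source sample by distance to $x$, breaking ties by index. Let $R^P_i(x)$ be the $i$-th distance and $Y_i(x)$ the corresponding label. Define $R^Q_i(x)$ and $Y'_i(x)$ from the target sample in the same way. Let $k_P(x)\in\{1,\dots,n\}$ and $k_Q(x)\in\{1,\dots,m\}$ be measurable functions of $x$ and the covariates. The estimator is
\begin{equation}\label{eq.estimator}
\wh f(x):=\frac1{K(x)}\Bigg[\sum_{i=1}^{k_P(x)}Y_i(x)+\sum_{i=1}^{k_Q(x)}Y'_i(x)\Bigg],\qquad K(x):=k_P(x)+k_Q(x).
\end{equation}
When $m=0$, we set $k_Q=0$ and omit every term that refers to the target sample.

\section{Theoretical Results}\label{sec.results}

Fix arbitrary constants $\kappa_P,\kappa_Q>0$.

\medskip
\noindent\textbf{Standard one- and two-sample nearest neighbours.} The benchmark is the estimator with constant neighbour functions \cite[Theorem 9]{ZH}.

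\begin{theorem}\label{th.standard}
Let $t_T:=\frac{\gamma}{\gamma+1}\wedge r_0$ and $t_M:=\frac{\rho}{2\rho+d}\wedge r_0$. Let $\wh f$ be given by \eqref{eq.estimator} with
\[
k_P=\lceil\kappa_P\Lambda^{1-t_T}n^{t_T}\rceil\le n,\qquad k_Q=\lceil\kappa_Q\Lambda^{1-t_M}m^{t_M}\rceil\le m .
\]
For every $\tau>0$ and all large enough $N$, with probability at least $1-N^{-\tau}$,
\[
\mE_Q(\wh f,f)\lesssim\big((n/\Lambda)^{t_T}+(m/\Lambda)^{t_M}\big)^{-1}.
\]
\end{theorem}

\noindent\textbf{Local one- and two-sample nearest neighbours.} Let $\ell$ be a positive integer with $\ell\le n$, and also $\ell\le m$ in the two-sample case. The $\ell$-NN density estimators are
\[
\wh p(x):=\frac{\ell}{nR^P_\ell(x)^d},\qquad \wh q(x):=\frac{\ell}{mR^Q_\ell(x)^d},
\]
and the local neighbour functions are
\begin{equation}\label{eq.k}
\begin{aligned}
k_P(x)&:=n\wedge\Big(\big\lceil\kappa_P\Lambda^{1-r_0}(n\wh p(x))^{r_0}\big\rceil\vee\lceil\log n\rceil\Big),\\
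k_Q(x)&:=m\wedge\Big(\big\lceil\kappa_Q\Lambda^{1-r_0}(m\wh q(x))^{r_0}\big\rceil\vee\lceil\log m\rceil\Big).
\end{aligned}
\end{equation}

\begin{theorem}[Main theorem]\label{th.local}
Let $r_T:=\gamma\wedge r_0$ and $r_M:=\frac{\rho}{\rho+d}\wedge r_0$. Fix $c_0\ge1$ and suppose that $\Lambda/c_0\le\ell\le c_0\Lambda$. Let $\wh f$ be given by \eqref{eq.estimator} and \eqref{eq.k}. For every $\tau>0$, with probability at least $1-N^{-\tau}$,
\begin{equation}\label{eq.main}
\mE_Q(\wh f,f)\lesssim\int 1\wedge\bigg(\frac{\Lambda}{np(x)+mq(x)}\bigg)^{r_0}dQ(x).
\end{equation}
On the same event,
\begin{enumerate}
\item[$(i)$] in the one-sample case, $\displaystyle\mE_Q(\wh f,f)\lesssim\Big(\frac{\log n}{n}\Big)^{r_T}$;
\item[$(ii)$] in the two-sample case, $\displaystyle\mE_Q(\wh f,f)\lesssim\bigg(\Big(\frac n{\log n}\Big)^{r_T}+\Big(\frac m{\log m}\Big)^{r_M}\bigg)^{-1}$.
\end{enumerate}
\end{theorem}

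Parts $(i)$ and $(ii)$ contain \cite[Theorem 11]{ZH}, since $N^{-\tau}$ is smaller than the failure probabilities $3n^{1-\tau}$ and $3n^{1-\tau}+3m^{1-\tau}$ stated there. The regime $n\wedge m\gtrsim\log(n+m)$ of that theorem appears here as the condition $\ell\le n\wedge m$, without which the estimator is undefined. In the proofs of \cite{ZH,Z26}, the ratio $\ell/\Lambda$ must grow with $\tau$. Here one choice of $\ell$ serves every $\tau$.

The bound \eqref{eq.main} also gives the multiplicative rates of \cite[Theorem 3.2]{Z26}, by the interpolation used in that paper. Put $\eta:=\rho/(\rho+d)$, and suppose that $\theta\gamma+(1-\theta)\eta=r_0$ for some $\theta\in[0,1]$. The integrand in \eqref{eq.main} is then at most $(\Lambda/(np))^{\theta\gamma}(\Lambda/(mq))^{(1-\theta)\eta}$. H\"older's inequality and \eqref{eq.tails} yield $\mE_Q(\wh f,f)\lesssim(\Lambda/n)^{\theta\gamma}(\Lambda/m)^{(1-\theta)\eta}$.

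In the next two examples, Theorem~\ref{th.local} applies although the maximal mass property fails.

\begin{example}[Gaussian source-target pairs]
Let $P=\mathcal N(0,\sigma_P^2I_d)$ and $Q=\mathcal N(\mu,\sigma_Q^2I_d)$. By symmetry of the ball,
\[
\frac{P\{B(x,r)\}}{p(x)}=\int_{B(0,r)}e^{-\|z\|^2/(2\sigma_P^2)}\cosh\big(\langle x,z\rangle/\sigma_P^2\big)\,dz .
\]
This ratio is unbounded in $x$, but for $r\le 1$ it is at least $v_de^{-1/(2\sigma_P^2)}r^d$. Thus $P$ satisfies \eqref{eq.mmp}, and so does $Q$. Condition \eqref{eq.tails} holds for all $\gamma<\sigma_P^2/\sigma_Q^2$ and all $\rho>0$.
\end{example}

\begin{example}[A source density with a zero]
Let $p(x)=(\alpha+1)x^\alpha$ on $[0,1]$ with $\alpha>0$, and let $Q$ be uniform on $[0,1]$. For $r\le 1/4$, we have $p\ge2^{-\alpha}p(x)$ on one of the two halves of $[x-r,x+r]$, so \eqref{eq.mmp} holds. Condition \eqref{eq.tails} holds for all $\gamma<1/\alpha$ and all $\rho>0$.
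\end{example}

\section{Outline of the proof}\label{sec.outline}

Fix a test point $x$ and drop it from the notation. Since $f$ is bounded, only the truncated radii $\bar R_j:=R_j\wedge1$ matter. The estimator averages $K\ge\Lambda$ labels, so with high probability
\begin{equation}\label{eq.decomp}
\big(\wh f(x)-f(x)\big)^2\lesssim\frac{\Lambda+k_P\,(\bar R^P_{k_P})^{2\beta}+k_Q\,(\bar R^Q_{k_Q})^{2\beta}}{K}.
\end{equation}

The main step is the inequality $\bar R_j^{\,d}\lesssim(j/\ell)\bar R_\ell^{\,d}$ for $j\ge\ell$. The ball $B(x,R_\ell)$ has mass of order $\ell/n$, so it contains a point $y$ with $p(y)\gtrsim\wh p(x)$. Applying \eqref{eq.mmp} \emph{at $y$} shows that larger balls around $x$ hold at least the mass that $\wh p(x)$ predicts, up to a constant. It therefore does no harm if $\wh p(x)$ is much larger than $p(x)$.

With the rule \eqref{eq.k}, this inequality makes each term in the numerator of \eqref{eq.decomp} at most of order $\Lambda$, whatever the values of $p(x)$ and $q(x)$. The squared error is then $\lesssim\Lambda/K$, and either sample can be used to bound $K$ from below.

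The risk is an integral, so these bounds need not hold at all points at once. It suffices that they fail at each point with probability at most a large negative power of $N$.

\section{Conclusion}\label{sec.conclusion}

The rates of the local $k$-NN regressor follow from a calculation at one test point, in which the minimal mass property is the only geometric assumption. We have not tracked numerical constants, and we do not claim that the rates are optimal for the additional designs now covered. Where nearby balls carry much more mass than $p(x)$ suggests, a bound in terms of ball masses may improve on \eqref{eq.main}.

\appendix

\section{Preliminary Results}

Fix $\tau>0$ and put $s:=2\tau+2$. The first lemma is stated for the source sample, with $R_j=R^P_j(x)$ and $\bar R_j=R_j\wedge 1$. It applies equally to the target sample.

\begin{lemma}[Neighbour radii]\label{lem.radii}
Let $c\ge1$ be a constant, let $\Lambda/c\le\ell\le n$, and fix $x\in\RR^d$. With probability at least $1-3N^{-s}$, we have $R_\ell>0$ and
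\[
(a)\quad \bar R_\ell^{\,d}\lesssim\frac{\ell}{np(x)},\qquad\qquad (b)\quad \bar R_j^{\,d}\lesssim\frac j\ell\,\bar R_\ell^{\,d}\quad\text{for all }\ell\le j\le n .
\]
\end{lemma}

\begin{proof}
Let $A:=e^{1+cs}$ and $G(r):=P\{B(x,r)\}$. We first show that, with the stated probability,
\begin{equation}\label{eq.mass}
G(R_\ell)\ge\frac{\ell}{An}\qquad\text{and}\qquad G(R_j)\le\frac{Aj}n\quad\text{for all }\ell\le j\le n .
\end{equation}
Since $G$ is the continuous distribution function of $\|X_1-x\|$, the $G(R_j)$ are the order statistics of $n$ independent uniform variables on $[0,1]$. If the first inequality fails, some $\ell$ of these variables lie below $\ell/(An)$. This has probability at most $\binom n\ell(\ell/(An))^\ell\le(e/A)^\ell$. If the second fails at $j$, then $Aj<n$ and the number $W$ of variables in $[0,Aj/n]$ is less than $j$. This has probability at most
\[
2^j\,\E2^{-W}=2^j\Big(1-\frac{Aj}{2n}\Big)^n\le(2e^{-A/2})^j\le(e/A)^j .
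\]
As $e/A\le1/2$, these probabilities add up to at most $3(e/A)^\ell=3e^{-cs\ell}\le3N^{-s}$.

Now assume \eqref{eq.mass}, which forces $R_\ell>0$. With $a:=a_-(r_-\wedge1)^d$, \eqref{eq.mmp} gives
\begin{equation}\label{eq.allr}
P\{B(y,r)\}\ge a\,p(y)(r\wedge1)^d\qquad\text{for all }y\in\RR^d\text{ and }r>0.
\end{equation}
Taking $y=x$ and $r=R_\ell$ gives $a\,p(x)\bar R_\ell^{\,d}\le A\ell/n$, which is $(a)$.

Claim $(b)$ is clear if $\bar R_j\le2\bar R_\ell$. Otherwise $\bar R_\ell=R_\ell<\bar R_j/2$. Choose $y\in B(x,R_\ell)$ at which $p$ is at least its average over this ball, so that $p(y)\ge\ell/(Anv_d\bar R_\ell^{\,d})$. Since $B(y,\bar R_j/2)\subseteq B(x,R_j)$, \eqref{eq.mass} and \eqref{eq.allr} give
\[
\frac{Aj}n\ge P\{B(y,\bar R_j/2)\}\ge\frac{a\,\ell}{Anv_d\bar R_\ell^{\,d}}\Big(\frac{\bar R_j}2\Big)^d,
\]
which is $(b)$.
\end{proof}

\begin{lemma}[Bias-variance decomposition]\label{lem.decomp}
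Let $\wh f$ be an estimator of the form \eqref{eq.estimator} with $K\ge\Lambda$, and fix $x\in\RR^d$. Then \eqref{eq.decomp} holds with probability at least $1-2N^{-s}$. Moreover, $\E(\wh f(x)-f(x))^4\lesssim1$.
\end{lemma}

\begin{proof}
Condition on all the covariates. This fixes $K$ and the selected observations, whose noise variables remain i.i.d. Write $\wh f(x)-f(x)=b+S/K$, where $S$ is the sum of these $K$ noise variables and $b$ is the average of $f(X)-f(x)$ over the selected covariates $X$. We have $|f(y)-f(x)|\le(L\vee2F)(\|y-x\|\wedge1)^\beta$ for all $y$, so Jensen's inequality gives
\[
b^2\lesssim\frac{k_P(\bar R^P_{k_P})^{2\beta}+k_Q(\bar R^Q_{k_Q})^{2\beta}}K .
\]
For $|\lambda|\le\lambda_0$, expanding the exponential and using $\E\varepsilon=0$ gives $\E e^{\lambda\varepsilon}\le1+\sigma_0\lambda^2/\lambda_0^2$. Since $K\ge\Lambda$, we may take $\lambda=\pm\lambda_0\sqrt{\Lambda/K}$, and then $\E e^{\lambda S}\le e^{\sigma_0\Lambda}$. By Markov's inequality, $|\lambda S|\le(\sigma_0+s)\Lambda$ with probability at least $1-2N^{-s}$. On that event $(S/K)^2\lesssim\Lambda/K$, and \eqref{eq.decomp} follows.

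For the moment bound, $|b|\le2F$, and $\E(S/K)^4\le\E\varepsilon^4\lesssim1$ by Jensen's inequality. All constants are independent of the covariates, so the conditioning can be removed.
\end{proof}

\begin{lemma}[Integration]\label{lem.integration}
Let $\wh f$ be as in Lemma~\ref{lem.decomp} and put $Z(x):=(\wh f(x)-f(x))^2$. Let $\phi\ge0$ be a deterministic measurable function such that $\PP\{Z(x)>\phi(x)\}\le8N^{-s}$ for every $x$. Then, with probability at least $1-N^{-\tau}$,
\[
\mE_Q(\wh f,f)\lesssim\int\phi\,dQ+\frac1N .
\]
\end{lemma}

\begin{proof}
We have $\mE_Q(\wh f,f)\le\int\phi\,dQ+D$, where $D:=\int Z\,\mathbf 1\{Z>\phi\}\,dQ$. Fubini's theorem, the Cauchy--Schwarz inequality and the moment bound of Lemma~\ref{lem.decomp} give
\[
\E D\le\int\big(\E Z(x)^2\big)^{1/2}\,\PP\{Z(x)>\phi(x)\}^{1/2}\,dQ(x)\le CN^{-\tau-1}.
\]
By Markov's inequality, $\PP\{D>C/N\}\le N^{-\tau}$.
\end{proof}

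\section{Proofs of the main results}

The two proofs are independent of each other.

\subsection{Standard nearest neighbours}

\begin{proof}[Proof of Theorem~\ref{th.standard}]
Let $u_T:=\gamma\wedge\frac{2\beta}d$ and $u_M:=\frac\rho{\rho+d}\wedge\frac{2\beta}d$, so that $t_T=u_T/(1+u_T)$ and $t_M=u_M/(1+u_M)$. We have $k_P\asymp\Lambda(n/\Lambda)^{t_T}$. The condition $k_P\le n$ gives $n\gtrsim\Lambda$, and hence $k_P\gtrsim\Lambda$. The same reasoning applies to $k_Q$. Also $K\ge\Lambda$ for large $N$, because $n\vee m\ge N/2$.

Fix $x$. On the event of Lemma~\ref{lem.radii} with $\ell=k_P$, part $(a)$ gives
\[
k_P(\bar R^P_{k_P})^{2\beta}\le k_P(\bar R^P_{k_P})^{du_T}\lesssim k_P\Big(\frac{k_P}{np(x)}\Big)^{u_T}\asymp\Lambda\,p(x)^{-u_T},
\]
and similarly for the target sample. By Lemma~\ref{lem.decomp}, with probability at least $1-8N^{-s}$, the squared error at $x$ is $\lesssim(\Lambda/K)(1+p(x)^{-u_T}+q(x)^{-u_M})$. The last factor is $Q$-integrable by \eqref{eq.tails}, and $1/N\le\Lambda/K$. Lemma~\ref{lem.integration} now gives $\mE_Q(\wh f,f)\lesssim\Lambda/K$, which is the claim.
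\end{proof}

\subsection{Local nearest neighbours}

\begin{proof}[Proof of Theorem~\ref{th.local}]
We have $K\ge\Lambda$: this is clear if $m=0$, and otherwise $K\ge\log n+\log m\ge\Lambda$. Fix $x$, and work on the event where Lemma~\ref{lem.radii} holds for each sample and \eqref{eq.decomp} holds. It has probability at least $1-8N^{-s}$.

\medskip
\noindent\textbf{The bound at $x$.} Consider the source sample, and put $h:=\bar R_\ell^{\,dr_0}$ and $j:=k_P\vee\ell\le n$. Since $\ell\asymp\Lambda$, we have $\kappa_P\Lambda^{1-r_0}(n\wh p(x))^{r_0}\asymp\ell R_\ell^{-dr_0}$ and $\lceil\log n\rceil\lesssim\ell$. The rule \eqref{eq.k} therefore says that
\begin{equation}\label{eq.j}
j\asymp n\wedge(\ell/h).
\end{equation}
Lemma~\ref{lem.radii}$(b)$ and the upper bound in \eqref{eq.j} give $\bar R_j\lesssim\bar R_\ell^{\,1-r_0}$. As $2\beta(1-r_0)=dr_0$, this means $\bar R_j^{\,2\beta}\lesssim h$, and so
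\begin{equation}\label{eq.bias}
k_P\bar R_{k_P}^{\,2\beta}\le j\bar R_j^{\,2\beta}\lesssim jh\lesssim\Lambda .
\end{equation}
Next, $K\ge k_P\vee\Lambda\gtrsim j$. The lower bound in \eqref{eq.j} and Lemma~\ref{lem.radii}$(a)$ give
\begin{equation}\label{eq.variance}
\frac\Lambda K\lesssim\frac\ell j\lesssim\frac\ell n+h\lesssim\Big(\frac\Lambda{np(x)}\Big)^{r_0},
\end{equation}
where the last step also uses $\ell/n\le(\ell/n)^{r_0}$ and $p(x)\le\bar p$. The analogues of \eqref{eq.bias} and \eqref{eq.variance} hold for the target sample. Inserting these bounds in \eqref{eq.decomp}, and using $\Lambda/K\le1$, we obtain
\[
\big(\wh f(x)-f(x)\big)^2\lesssim\frac\Lambda K\lesssim1\wedge\Big(\frac\Lambda{np(x)+mq(x)}\Big)^{r_0}.
\]
The right-hand side is deterministic, and it is $\gtrsim1/N$ because $np+mq\le\bar pN$. Lemma~\ref{lem.integration} thus proves \eqref{eq.main}.

\medskip
\noindent\textbf{The rates.} For $z\ge0$ and $0<r\le r_0$ we have $1\wedge z^{r_0}\le z^r$. Taking $r=r_T$ in \eqref{eq.main}, and using $p^{-r_T}\le1+p^{-\gamma}$ with \eqref{eq.tails}, we get
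\[
\mE_Q(\wh f,f)\lesssim(\Lambda/n)^{r_T}\int p^{-r_T}\,dQ\lesssim(\Lambda/n)^{r_T}.
\]
For $m=0$ this is $(i)$. With two samples, taking $r=r_M$ gives $\mE_Q(\wh f,f)\lesssim(\Lambda/m)^{r_M}$ as well. Suppose that $(n/\log n)^{r_T}\ge(m/\log m)^{r_M}$, the other case being symmetric. Then $n^{r_T}\ge m^{r_M/2}$, so $\Lambda\lesssim\log n$. Hence $\mE_Q(\wh f,f)\lesssim(\log n/n)^{r_T}$, which is at most twice the right-hand side of $(ii)$.
\end{proof}

\begin{remark}
Two variants from the appendix of \cite{ZH} follow in the same way. First, the proof is unchanged if the floors $\lceil\log n\rceil$ and $\lceil\log m\rceil$ in \eqref{eq.k} are replaced by $\lceil\Lambda\rceil$.

Second, drop the condition $\ell\le c_0\Lambda$ and put $w:=\Lambda^{1-r_0}\ell^{r_0}$, so that $\Lambda\lesssim w\lesssim\ell$. Then $k_P\lesssim w/h$ and $j\lesssim\ell/h$, and the argument for \eqref{eq.bias} gives $k_P\bar R_{k_P}^{\,2\beta}\lesssim w$. Since $|b|\le2F$ and $(S/K)^2\lesssim\Lambda/K\le 1$ in Lemma~\ref{lem.decomp}, the squared error is $\lesssim1\wedge(w/K)$. Either $h=1$ or $k_P\gtrsim n\wedge(w/h)$, so this is $\lesssim\ell/n+h\lesssim(\ell/(np(x)))^{r_0}$, and likewise for the target sample. Thus \eqref{eq.main} holds with $\ell$ in place of $\Lambda$. For $m=0$ this gives the rate $(\ell/n)^{r_T}$ of \cite[Theorem 36]{ZH}.
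\end{remark}

\end{document}
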